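# Multirobot path-aware global optimization with exact samples: nearly constant time for radial peaks in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of speed-limited robots must sample within distance $\varepsilon$ of every global maximum of a Lipschitz function whose Lipschitz constant is unknown. When the function decreases radially around its maxima, the VSOO method of Sântejudean et al. takes $O(\log(1/\varepsilon))$ steps, provided the maxima are well separated and do not outnumber the exploitation robots. We give a randomized method for the same model, with exact samples and positions, that needs neither proviso. In dimension $n\ge2$, its number of steps is almost surely below any prescribed function that tends to infinity, for all small $\varepsilon$. If $\varepsilon$ is given in advance, the expected number of steps is bounded independently of $\varepsilon$. Both results extend to all maxima determined by continuous affine symmetries, including elliptical peaks and interior cones of arbitrary cross-section. For radial peaks in dimension one, and for isolated, centrally symmetric interior peaks in any dimension, the method almost surely takes $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ steps. The constants depend on the objective. For a fixed team that is not given $\varepsilon$, we prove that both orders are optimal and that no deterministic method attains them on radial peaks.

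*Keywords:* Multirobot systems, global optimization, source seeking, randomized algorithms, lower bounds

## 1. Introduction

We study a team of $p$ mobile robots that searches a convex region of $\mathbb R^n$ for all global maxima of an unknown Lipschitz function. At each step, every robot moves a bounded distance and measures the function where it stands. A central controller sees the measurements and chooses the next moves. This is the *multirobot path-aware global optimization* (MR-PAO) problem of Sântejudean et al. (n.d.). Performance is measured by the number $N(\varepsilon)$ of steps until every maximum has a sample within distance $\varepsilon$. We write $L=\log(1/\varepsilon)$.

Those authors introduce Voronoi Simultaneous Optimistic Optimization (VSOO) for $n\le3$. Their fastest rate (their Theorem 4) concerns the "cones" case, in which the objective decreases radially around each maximum with an unknown profile. It gives $N(\varepsilon)=O(L)$ if the maxima are separated by an exclusion distance and there is an exploitation robot for each of them.

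Our first goal is to find the optimal dependence on $\varepsilon$ in this case, without those two restrictions. The second is to obtain the same rates for peaks that are not radial.

### Literature review

VSOO adapts SOO (Munos, 2011) to moving robots. Single-robot rates were obtained by Sântejudean et al. (2025). Without motion constraints, SequOOL (Bartlett et al., 2019) improves on SOO and has a nearly geometric error bound on the easiest objectives. Bachoc et al. (2021) characterize the cost of Lipschitz optimization when the error must also be certified, which MR-PAO does not require. None of these guarantees gives $N(\varepsilon)=o(L)$.

Near a radial peak, comparing two samples tells which is closer to the maximum. In fixed dimension, $O(L)$ such comparisons locate a hidden point (Massimino and Davenport, 2018). Teytaud and Gelly (2006) obtain lower bounds for comparison-based methods by counting outcomes, and show that full rankings give superlinear convergence in particular cases. We use their counting idea in a lower bound that also covers methods reading the numerical values.

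Locating a source through its symmetry is an established technique. Parthasarathy (2012) intersects gradient lines to find a radial center. Thompson (1982) solves Euler's homogeneity equation for a source position. Gelfand and Guibas (2004) detect continuous symmetries of a surface as the null space of a matrix built from its normals. Our local steps borrow these ideas, together with the registration step of Lucas and Kanade (1981) and the residual-sized differences of Steffensen (1933). The main analytical tool is a Fourier form of quantitative differentiation, in the spirit of Dorronsoro (1985).

### Proposed method and contribution

Gradient constructions do not directly give rates for Lipschitz objectives, because finite differences can approach the gradient arbitrarily slowly. We avoid the need for an accurate gradient. At a random point and a *random scale*, a finite difference is very close to a local *average* of the gradient. A continuous symmetry imposes a linear identity on the gradient, and linear identities survive averaging. A fixed number of samples can therefore locate the maximum to any desired accuracy.

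We call the resulting method Random-Scale Symmetry Search (RSS). The table summarizes the cones case, for fixed $p$ and methods that are not given $\varepsilon$. Here $\omega(\varepsilon)\to\infty$ is any function chosen in advance, for example $\log\log\log(1/\varepsilon)$.

| | $n=1$ | $n\ge2$ |
|---|---|---|
| VSOO, under its restrictions | $O(L)$ | $O(L)$ |
| Any deterministic method, on some objective | not $o(L)$ | not $o(L/\log L)$ |
| **RSS, on every objective, almost surely** | $O(L/\log L)$ | eventually $\le\omega(\varepsilon)$ |
| Any randomized method, on some objective | $\Omega(L/\log L)$ with probability $\ge1/2$ | almost surely unbounded |

RSS also covers the whole region in $O(1+\varepsilon^{-n}/p)$ steps, which is the optimal order in the "flat" case. Like the analysis of VSOO, all our results assume exact samples and positions. Remark 2 explains how strongly the fastest rate depends on this.

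Section 2 states the problem, Section 3 describes RSS, Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2. Problem statement and preliminaries

Let $X\subset\mathbb R^n$, $n\ge1$, be compact and convex with nonempty interior. The objective $f:X\to\mathbb R$ has maximum value $f^*$, attained on the set $X^*$. Norms of vectors are Euclidean, and $\mathbb B(x,r)$ is a closed ball. The following assumptions are those of Sântejudean et al. (n.d.).

**Assumption 1. *Lipschitz continuity:*** *The objective is $M$-Lipschitz for some unknown $M$.*

**Assumption 2. *Reachability:*** *For some $R>0$, a robot at $x$ can move in one step to any point of $X\cap\mathbb B(x,R)$.*

**Assumption 3. *Sampling and localization:*** *At every step, each of the $p\ge1$ robots observes its position and the value of $f$ there.*

By convexity, a robot can *visit* any point, meaning travel there and sample it, in $\overline N=\lceil\operatorname{diam}(X)/R\rceil$ steps. Let $S_k$ be the set of positions sampled in steps $0,\dots,k$, and define
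$$N(\varepsilon)=\min\{k:\ \operatorname{dist}(x^*,S_k)<\varepsilon\text{ for all }x^*\in X^*\}.$$

The *cones case* means that $X^*$ is finite and that each $x^*\in X^*$ has a radius $r>0$ and a strictly decreasing profile $\varphi$ with $f(x)=\varphi(\|x-x^*\|)$ on $X\cap\mathbb B(x^*,r)$.

We use two broader notions of symmetry. By Rademacher's theorem, $\nabla f$ exists almost everywhere. For an open ball $U\subset X$, let $\mathcal S(U)$ be the vector space of all
$$\theta=(B,b,\alpha,\alpha_0)\in\mathbb R^{n\times n}\times\mathbb R^n\times\mathbb R\times\mathbb R=\mathbb R^d,\qquad d=n^2+n+2,$$
such that
$$\nabla f(x)\cdot(Bx+b)=\alpha f(x)+\alpha_0\quad\text{for almost every }x\in U.\tag{1}$$

**Definition 1.** A maximum $x^*$ is *pinned* if, for some open ball $U\subset X$, it is the unique common zero in $\mathbb R^n$ of the vector fields $Bx+b$ with $\theta\in\mathcal S(U)$. It is *even* if, for some $r>0$, we have $\mathbb B(x^*,r)\subset X$ and $f(x^*+z)=f(x^*-z)$ for $\|z\|\le r$.

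The method is not told the number of maxima, their symmetries, or the regions in which these hold.

## 3. RSS algorithm

Let $\mathcal B$ be the countable family of open balls with rational center and radius whose closures lie in the interior of $X$. To *draw a ball* is to sample from a fixed distribution that gives each member of $\mathcal B$ positive probability. With $e_1,\dots,e_n$ the coordinate vectors, put
$$D_hf(a)=\left(\frac{f(a+he_i)-f(a)}h\right)_{i=1}^n.$$
All draws use fresh randomness. A computation is skipped if it needs a point outside $X$ or the inverse of a singular matrix.

### 3.1. Symmetry trials

Let $E(x):\mathbb R^d\to\mathbb R^n$ be the linear map $\theta\mapsto Bx+b$. A *trial* with integer parameter $J\ge1$ has three steps.

1. Draw a ball $U$. Draw uniformly an integer $s\in\{1,\dots,d-1\}$, points $a_1,\dots,a_s\in U$, and an integer $j\in\{J+1,\dots,2J\}$. Set $h=2^{-j}$.
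2. Visit the points needed to compute the vectors
$$w_h(a_i)=\big(D_hf(a_i)\,a_i^{\mathsf T},\ D_hf(a_i),\ -f(a_i),\ -1\big)\in\mathbb R^d.$$
3. Let $\widehat\Pi$ be the orthogonal projector onto the orthogonal complement of these vectors. Visit a point $\hat x$ that minimizes the Frobenius norm $\|E(x)\widehat\Pi\|_F$ over $X$.

Thus a trial estimates $\mathcal S(U)$ and then goes to the approximate common zero of its vector fields.

### 3.2. Reflection threads

A *thread* is created by drawing two balls $U,Z$ and uniform test points $y_1,\dots,y_n\in U$. It keeps an estimate $c\in Z$, initially the center of $Z$, and judges it by the residual
$$\operatorname{res}(c)=\max_i|f(2c-y_i)-f(y_i)|.$$
One *iteration* is as follows. If $\operatorname{res}(c)=0$, only the last step is performed.

1. Choose the integer $j$, called the *level*, for which $h=2^{-j}$ satisfies $h\le\operatorname{res}(c)<2h$.
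2. Draw uniform points $a_1,\dots,a_n\in U$ and solve for $z$ in
$$2D_hf(a_i)\cdot z=f(2c-a_i)-f(a_i),\qquad i=1,\dots,n.\tag{2}$$
3. If $c+z\in Z$ and $\operatorname{res}(c+z)<\operatorname{res}(c)$, replace $c$ by $c+z$.
4. Visit $c$.

### 3.3. Overall RSS method

Form a *sweep list* by concatenating maximal $2^{-j}$-separated subsets of $X$ for $j=1,2,\dots$. If $n=1$, put the two endpoints of $X$ first.

**Algorithm 1: RSS**

```
Input: search space X, schedule J_1, J_2, ...
for each cycle k = 1, 2, ... and each robot q = 1, ..., p in parallel do
    visit entry (k-1)p + q of the sweep list
    perform one trial with parameter J_k
    write k = 2^(i-1) m with m odd
    perform one iteration of this robot's i-th thread, creating it if needed
end for
```

A robot makes at most $n^3+3n^2+7n+4\le15n^3$ visits per cycle. Each cycle therefore fits into
$$\tau=15n^3\overline N$$
steps, travel included.

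## 4. Convergence analysis

Section 4.1 treats arbitrary objectives. Section 4.2 gives the local estimates from which Section 4.3 derives the fast rates. Section 4.4 proves the lower bounds. The letter $C$ denotes constants that may change from line to line.

### 4.1. Asymptotic convergence

**Theorem 1. *Everywhere-dense convergence and the flat case:*** *For every $f$, every schedule and every $\varepsilon\in(0,1)$, RSS samples within distance $\varepsilon$ of every point of $X$ in at most $\tau+C\varepsilon^{-n}/p$ steps, where $C$ depends only on $X$ and $R$. If $f$ is constant, every method has $N(\varepsilon)+1\ge\varepsilon^{-n}/(Cp)$.*

*Proof.* A maximal $2^{-j}$-separated set has at most $C2^{jn}$ points and is within $2^{-j}$ of every point of $X$. The sweep list up to the first such set with $2^{-j}<\varepsilon$ thus has at most $C\varepsilon^{-n}$ entries, and each cycle visits $p$ of them. If $f$ is constant, then $p(N(\varepsilon)+1)$ balls of radius $\varepsilon$ must cover $X$, and comparing volumes gives the lower bound. □

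**Remark 1.** This is the standard grid argument. For comparison, the exponent of $1/\varepsilon$ in the flat-case bound for VSOO is at least $2$, $6.7$ and $24$ in dimensions $1$, $2$ and $3$.

### 4.2. Accuracy of finite differences and trials

Extend $f$ to a compactly supported Lipschitz function $F$ on $\mathbb R^n$. Fix a smooth probability density $\kappa$ supported in the unit ball, and let $\kappa_h(x)=h^{-n}\kappa(x/h)$.

**Lemma 1.** *There are numbers $\beta_j\ge0$ with $\sum_{j\in\mathbb Z}\beta_j^2<\infty$ such that, for $h=2^{-j}$,*
$$\|D_hF-\kappa_h*\nabla F\|_{L^2}\le C\beta_j.\tag{3}$$
*Moreover, for every $A>0$ there is a constant $C_A$ such that*
$$\|F(\cdot+u)-F-u\cdot D_hF\|_{L^2}\le C_Ah\beta_j\quad\text{whenever }\|u\|\le Ah.\tag{4}$$

*Proof.* Let $m(t)=\min\{t,1/t\}$ and
$$\beta_j^2=\int\|\xi\|^2\,m(2^{-j}\|\xi\|)^2\,|\widehat F(\xi)|^2\,d\xi.$$
The sum $\sum_jm(2^{-j}t)^2$ is bounded uniformly in $t>0$, and $\nabla F\in L^2$. Hence $\sum_j\beta_j^2<\infty$.

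The $i$th component in (3) has Fourier multiplier
$$\frac{e^{\mathrm ih\xi_i}-1}h-\mathrm i\xi_i\widehat\kappa(h\xi).$$
For $h\|\xi\|\le1$, both terms equal $\mathrm i\xi_i+O(h\|\xi\|^2)$. For $h\|\xi\|>1$, both are $O(1/h)$. The multiplier is therefore at most $C\|\xi\|m(h\|\xi\|)$ in modulus.

The multiplier in (4) is
$$e^{\mathrm iu\cdot\xi}-1-\sum_iu_i\frac{e^{\mathrm ih\xi_i}-1}h.$$
Its linear terms cancel, so its modulus is at most $C_A\min\{h^2\|\xi\|^2,1\}=C_Ah\|\xi\|m(h\|\xi\|)$. Plancherel's theorem gives both bounds. □

**Lemma 2.** *Let $w_h,w$ be measurable vector-valued functions on a ball $U$, with $w_h\to w$ almost everywhere as $h=2^{-j}\to0$. Let $W$ be the smallest linear subspace containing $w(x)$ for almost every $x$, and suppose $s=\dim W\ge1$. Draw $a_1,\dots,a_s$ independently and uniformly in $U$. There are $c_0,\pi_0>0$ such that, for each small $h$, the matrix with rows $w_h(a_i)$ has $s$th singular value at least $c_0$ with probability at least $2\pi_0$.*

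*Proof.* A uniform point $a$ has $w(a)$ outside any given proper subspace of $W$ with positive probability. By induction, $w(a_1),\dots,w(a_s)$ are linearly independent with positive probability. So for some $c_0,\pi_0>0$, their $s$th singular value exceeds $2c_0$ with probability at least $3\pi_0$. Almost sure convergence of the rows gives the claim. □

**Lemma 3.** *If $x^*$ is pinned, there are $\pi,C>0$ such that, for every sufficiently large $J$, a trial satisfies $\|\hat x-x^*\|\le CJ^{-1/2}$ with probability at least $\pi$.*

*Proof.* Let $U_0$ be a ball that pins $x^*$. Exhaust it by an increasing sequence of balls of $\mathcal B$ with closures in $U_0$. Their spaces $\mathcal S(\cdot)$ decrease to $\mathcal S(U_0)$. Since dimensions are finite, one of these balls, $U$, has $\mathcal S(U)=\mathcal S(U_0)$. Put
$$w(x)=\big(\nabla f(x)x^{\mathsf T},\ \nabla f(x),\ -f(x),\ -1\big),\qquad W=\mathcal S(U)^\perp.$$
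Equation (1) reads $w(x)\cdot\theta=0$. Thus $w\in W$ almost everywhere on $U_0$, and $W$ is the smallest subspace with this property on $U$. Since $w\ne0$ and $\mathcal S(U)\ne\{0\}$, we have $1\le\dim W\le d-1$.

The trial draws this $U$ and $s=\dim W$ with a positive probability that does not depend on $J$. Condition on that event.

*The rows are close to $W$.* For small $h$ and $a\in U$, the average $(\kappa_h*w)(a)$ lies in $W$. Replacing $x$ and $f(x)$ by $a$ and $f(a)$ inside this average, while keeping $\nabla f(x)$, changes it by at most $2Mh$. Consequently,
$$\operatorname{dist}(w_h(a),W)\le C\|D_hF(a)-(\kappa_h*\nabla F)(a)\|+2Mh.$$
Average the square over $a$ and $j$, and apply (3):
$$\mathbb E\operatorname{dist}(w_h(a),W)^2\le\frac CJ\sum_{j=J+1}^{2J}(\beta_j^2+4^{-j})\le\frac CJ.$$
By Markov's inequality and Lemma 2, with probability at least $\pi_0$ the rows have $s$th singular value at least $c_0$ and all lie within $CJ^{-1/2}$ of $W$.

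*The estimate is close to $x^*$.* On that event, each unit vector in the row space is a combination of the rows with coefficient norm at most $1/c_0$. It is therefore within $CJ^{-1/2}$ of $W$. The two spaces have equal dimension, so
$$\|\widehat\Pi-\Pi\|\le CJ^{-1/2},$$
where $\Pi$ is the orthogonal projector onto $\mathcal S(U)$. The affine map $x\mapsto E(x)\Pi$ vanishes exactly at $x^*$. Hence, for some $c_1>0$,
$$c_1\|\hat x-x^*\|\le\|E(\hat x)\Pi\|_F\le\|E(\hat x)\widehat\Pi\|_F+CJ^{-1/2}\le\|E(x^*)\widehat\Pi\|_F+CJ^{-1/2}\le C'J^{-1/2}.\qquad\square$$

### 4.3. Convergence rates for symmetric peaks

We first identify some pinned maxima.

**Proposition 1.** *An isolated global maximum $x^*$ is pinned in each of the following cases.*

*(a) $n\ge2$ and $f(x)=\varphi(\|A(x-x^*)\|)$ on $X\cap\mathbb B(x^*,r)$, for some $r>0$, invertible matrix $A$ and function $\varphi$. The maximum may lie on the boundary of $X$.*

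*(b) $x^*$ is interior, and for some positive diagonal matrix $\Lambda$ and some $\alpha>0$,*
$$f^*-f(x^*+e^{-t\Lambda}z)=e^{-\alpha t}\big(f^*-f(x^*+z)\big)\quad\text{for all }t\ge0\text{ and all small }z.$$

Case (a) contains the cones case for $n\ge2$. Case (b) contains cones of arbitrary Lipschitz cross-section, and peaks such as $-|z_1|-z_2^2$.

*Proof.* (a) Since $x^*$ is isolated, $f$ is nonconstant on some open ball $U\subset X\cap\mathbb B(x^*,r)$. Use the coordinates $z=A(x-x^*)$, in which affine vector fields remain affine. The fields $Bz$ with $B$ skew-symmetric satisfy (1) with $\alpha=\alpha_0=0$. As $n\ge2$, their only common zero is $z=0$.

It remains to show that every field $Bz+b$ satisfying (1) has $b=0$. On a set of positive measure, the gradient is nonzero and (1) gives
$$z\cdot(Bz+b)=\|z\|\,\frac{\alpha\varphi(\|z\|)+\alpha_0}{\varphi'(\|z\|)}.$$
By Fubini's theorem, the left side is constant on a subset of positive surface measure of some sphere centered at $0$. It is analytic and the sphere is connected, so it is constant on the whole sphere. Comparing $z$ with $-z$ gives $b=0$.

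(b) Let $U$ be a small ball around $x^*$. Differentiating at $t=0$ shows that $\Lambda(x-x^*)$ satisfies (1) with $\alpha_0=-\alpha f^*$. This field vanishes only at $x^*$.

Now take any $(B,b,\alpha',\alpha_0')\in\mathcal S(U)$, and let $\Phi_t$ be the flow of $Bx+b$. For small $|t|$,
$$f(\Phi_tx)-f(x)=\int_0^t\big(\alpha'f(\Phi_ux)+\alpha_0'\big)\,du.$$
This holds for almost every $x$ near $x^*$ by Fubini's theorem, and hence at $x^*$ by continuity. So $t\mapsto f(\Phi_tx^*)$ solves $\dot y=\alpha'y+\alpha_0'$. It has a maximum at $t=0$ and must therefore be constant. Isolation forces $\Phi_tx^*=x^*$, that is, $Bx^*+b=0$. □

**Theorem 2. *Nearly constant time for pinned maxima:*** *Consider objectives with finitely many global maxima, all of them pinned. These include all objectives of the cones case with $n\ge2$.*

*(a) Let $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$. There is a schedule, depending only on $\omega$ and $\tau$, such that for every such objective, almost surely,*
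$$N(\varepsilon)\le\omega(\varepsilon)\quad\text{for all sufficiently small }\varepsilon.$$

*(b) If $\varepsilon\in(0,1)$ is given and $J_k=\lceil\varepsilon^{-3}\rceil$ for all $k$, then*
$$\mathbb E\,N(\varepsilon)\le\tau+\frac{C_f}p,$$
*where $C_f$ depends on $f$, $X$ and $R$, but not on $\varepsilon$ or $p$.*

*Proof.* Let $K=|X^*|$, and take $\pi$ and $C$ from Lemma 3, common to all the maxima.

(a) Choose $\varepsilon_k$ strictly decreasing to $0$ such that $\omega(\varepsilon)\ge2(k+1)\tau$ whenever $\varepsilon\le\varepsilon_k$. Set $J_k=\lceil\varepsilon_k^{-3}\rceil$.

For large $k$, each trial in cycles $k+1,\dots,2k$ comes within $C\varepsilon_k^{3/2}<\varepsilon_k$ of a given maximum with probability at least $\pi$. The trials are independent, so
$$\mathbb P\big(N(\varepsilon_k)>2k\tau\big)\le Ke^{-\pi k}.$$
By the Borel–Cantelli lemma, almost surely $N(\varepsilon_k)\le2k\tau$ for all large $k$. For such $k$ and $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, we get $N(\varepsilon)\le2(k+1)\tau\le\omega(\varepsilon)$.

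(b) There is $\varepsilon_f>0$ such that, for $\varepsilon\le\varepsilon_f$, Lemma 3 applies with $CJ^{-1/2}<\varepsilon$. Each cycle contains $p$ independent trials. The expected number of cycles is then at most
$$\sum_{k\ge0}\min\{1,Ke^{-\pi pk}\}\le1+\frac{1+\log K}{\pi p}.$$
For $\varepsilon>\varepsilon_f$, Theorem 1 gives $N(\varepsilon)\le\tau+C\varepsilon_f^{-n}/p$. □

**Remark 2.** The difference step in part (b) is smaller than $2^{-\varepsilon^{-3}}$. Theorem 2 thus describes the complexity of the exact model, and it does not predict performance with real sensors. The next result needs only difference steps comparable to the current error.

In dimension one, a radial peak generally has a reflection symmetry but no continuous one. The threads handle this situation in every dimension.

**Theorem 3. *Sublogarithmic time for even maxima:*** *Suppose $X^*$ is finite and each maximum is even or, when $n=1$, an endpoint of $X$. This includes the cones case with $n=1$. For any schedule, almost surely,*
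$$N(\varepsilon)=O(L/\log L)\quad\text{as }\varepsilon\to0.$$
*The implied constant may depend on $f$ and on the random draws.*

*Proof.* The sweep visits the endpoints, so fix an even maximum $x^*$, with radius $r$.

*A suitable thread exists.* Take $U\in\mathcal B$ with $x^*\in U\subset\mathbb B(x^*,r/2)$. The gradient cannot lie in a proper subspace almost everywhere on $U$. Otherwise $f$ would be constant along some direction in $U$, and $x^*$ would not be isolated. So with positive probability, $f$ is differentiable at the test points $y_i$ and its gradients there are linearly independent. Fix such points.

Write $u=x^*-c$. For $a\in U$ and $\|u\|\le r/4$, evenness gives
$$f(2c-a)=f(a+2u).\tag{5}$$
Hence $\operatorname{res}(c)=\max_i|2\nabla f(y_i)\cdot u|+o(\|u\|)$. For some $A$, and all $c$ near $x^*$, it follows that
$$\|c-x^*\|/A\le\operatorname{res}(c)\le A\|c-x^*\|.\tag{6}$$

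Consider an iteration from such a point $c\ne x^*$, at level $j$. Then $\|2u\|\le4Ah$. By (5), system (2) becomes
$$2D_hf(a_i)\cdot(z-u)=f(a_i+2u)-f(a_i)-2u\cdot D_hf(a_i).$$
By (4), each right side has mean square at most $Ch^2\beta_j^2$, conditionally on the past. Apply Markov's inequality, and Lemma 2 with $w=\nabla f$. For large $j$, with conditional probability at least $\pi_0$, we obtain
$$\|c+z-x^*\|\le C_1h\beta_j,\qquad\operatorname{res}(c+z)\le C_1\beta_j\operatorname{res}(c).\tag{7}$$
Call such an iteration a *success*.

These constants do not depend on $Z$, and $\beta_j\to0$. Choose $Z\in\mathcal B$ whose center is within half its radius of $x^*$. If $Z$ is small enough, then (6) holds on $Z$, every level that can occur is large and has $C_1\beta_j\le1/2$, and (7) implies $c+z\in Z$. Every success is then accepted.

Thus a new thread has suitable $U$, $y_i$ and $Z$ with positive probability. Threads are created independently, so almost surely some thread of the first robot is suitable.

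*Its rate.* If this thread reaches $x^*$ exactly, we are done. Otherwise its level never decreases, and each success at least halves the residual. So at most one success occurs at each level.

Since $\sum_j\beta_j^2<\infty$, only $O(L^{2/3})$ levels have $\beta_j>L^{-1/3}$. A success at any other level multiplies the residual by at most $C_1L^{-1/3}$. By (6), the error is therefore below $\varepsilon$ after
$$O(L^{2/3})+O(L/\log L)=O(L/\log L)$$
successes.

By the Azuma–Hoeffding inequality and Borel–Cantelli, almost surely the first $k$ iterations contain at least $\pi_0k/2$ successes for all large $k$. The $i$th thread is served once every $2^i$ cycles. This proves the rate for $x^*$, and there are finitely many maxima. □

### 4.4. Lower bounds

In this section, a *method* is any measurable rule that chooses positions from past samples and, if randomized, a random seed. It is not given $\varepsilon$, and its robots may move arbitrarily far in one step.

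We list the samples one at a time, so steps $0,\dots,k$ contain $p(k+1)$ samples. After translating and scaling, assume $\operatorname{diam}X<1$ and $\mathbb B(0,2r_0)\subset X$ for some $r_0>0$.

**Theorem 4. *Optimality of the randomized rates:*** *Fix a randomized method.*

*(a) There is an objective of the cones case, with one maximum, for which $N(\varepsilon)\to\infty$ almost surely.*

*(b) For every $\eta>0$, there is an objective with one maximum, which is even, such that with probability at least $1-\eta$,*
$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{L/\log L}\ge\frac1{8p}.$$
*When $n=1$, this objective belongs to the cones case.*

*Proof.* Both parts use a random profile. For a large constant $\lambda$ and $k\ge1$, put
$$s_k=(\lambda^kk!)^{-8},\qquad b_k=\frac{s_k}{16\lambda k^4}.$$
The *hats of order $k$* are $H_{k,i}(v)=\max\{0,1-|v/s_k-i|\}$, for $1\le i\le\lceil2/s_k\rceil$. They sum to one on $[s_k,2]$. Let the coefficients $\zeta_{k,i}$ be independent with density $e^{-|\zeta|}/2$, and define
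$$\rho(v)=v+\sum_{k,i}b_k\zeta_{k,i}H_{k,i}(v),\qquad v\ge0.$$
If all $|\zeta_{k,i}|\le2\lambda k^2$, the terms of order $k$ sum to a function with Lipschitz constant at most $1/(4k^2)$. Then $\rho(0)=0$ and all difference quotients of $\rho$ lie in $[1/2,3/2]$. The stronger bounds $|\zeta_{k,i}|\le\lambda k^2$ fail with probability at most $\sum_k3s_k^{-1}e^{-\lambda k^2}$, which tends to $0$ as $\lambda\to\infty$.

We fix the seed and prove each claim for a random objective, with bounds independent of the seed. Fubini's theorem then supplies a fixed objective.

(a) Condition on the stronger bounds. The coefficients remain independent and have densities. Take $x^*$ uniform in $X$, and let $f(x)=-\rho(\|x-x^*\|)$. We may assume that the sample positions are distinct, by replacing repeats with new positions. Let $v_1,v_2,\dots$ be the observed values.

We show by induction that $(x^*,v_1,\dots,v_k)$ has an absolutely continuous law. This is clear for $k=0$. Assume it for $k$. The first $k+1$ positions are functions of $v_1,\dots,v_k$. So almost surely $x^*$ is none of these positions and lies on none of their bisecting hyperplanes. Their distances $r_1,\dots,r_{k+1}$ to $x^*$ are then positive and distinct, and some hat vanishes at $r_1,\dots,r_k$ but not at $r_{k+1}$.

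On the event that a given hat has this property, varying its coefficient preserves both the event and $(x^*,v_1,\dots,v_k)$. Meanwhile $v_{k+1}$ is a nonconstant affine function of that coefficient. A null subset of $\mathbb R^{n+k+1}$ almost surely has a null section above $(x^*,v_1,\dots,v_k)$, so integrating over the coefficient shows that it has probability zero on this event. There are countably many hats, which completes the induction.

In particular, almost surely $x^*$ is never sampled. Hence $N(\varepsilon)\to\infty$.

(b) Use the unconditioned coefficients, and take $t$ independent and uniform in $[-r_0,r_0]$. Let $\Omega_1$ be the set of parameters $(t,\zeta)$ with $|t|\le r_0$ and all $|\zeta_{k,i}|\le2\lambda k^2$. Let $\Omega_0$ be the subset with $|t|\le r_0-s_1$ and all $|\zeta_{k,i}|\le\lambda k^2$. On $\Omega_1$, define
$$f(x)=-\rho^{-1}(|x_1-t|)-\|(x_2,\dots,x_n)\|.$$
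Its only maximum is $(t,0,\dots,0)$, and this maximum is even.

Let $y_i$ be the first coordinate of sample $i$. The sample reveals $v_i=\rho^{-1}(|y_i-t|)<2$, and we also reveal the side $\sigma_i=\operatorname{sign}(y_i-t)$. Thus
$$\sigma_i(y_i-t)=\rho(v_i).\tag{8}$$
Let $\mathcal A_k$ be the part of $\Omega_0$ on which
$$\left|t-\tfrac12(y_i+y_j)\right|>3s_j\quad\text{for all }i\le j\le k.$$
Then $\mathbb P(\mathcal A_1)\to1$ as $\lambda\to\infty$. We next bound $\mathbb P(\mathcal A_k\setminus\mathcal A_{k+1})$.

*A shift that the method cannot see.* On $\mathcal A_k$, the values $v_1,\dots,v_k$ exceed $2s_k$, and values from opposite sides differ by more than $4s_k$. So no hat of order $k$ is nonzero at values from both sides.

For $0\le u\le b_k/(2k)$, define $T_u$ on $\mathcal A_k$ as follows. Add $u$ to $t$. For each hat of order $k$ that is nonzero at one of $v_1,\dots,v_k$, add $-\sigma u/b_k$ to its coefficient, where $\sigma$ is the corresponding side.

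The image lies in $\Omega_1$, and both sides of (8) change by $-\sigma_iu$. The first $k$ observations are therefore unchanged, and so is $y_{k+1}$. These observations determine the shift, so $T_u$ is injective. It is a translation on each of countably many measurable pieces. It moves at most $2k$ coefficients, each by at most $1/(2k)$, so it lowers the density by a factor of at most $e$. Hence
$$\mathbb P(T_u\mathcal E)\ge\mathbb P(\mathcal E)/e\quad\text{for all measurable }\mathcal E\subset\mathcal A_k.$$

*Counting disjoint shifts.* Fix $i\le k+1$, and let $\mathcal E$ be the part of $\mathcal A_k$ where $|t-\frac12(y_i+y_{k+1})|\le3s_{k+1}$. The shifts preserve this midpoint. So the sets $T_u\mathcal E$ are disjoint as $u$ ranges over the admissible multiples of $7s_{k+1}$. The number of these multiples is at least
$$\frac{b_k}{14ks_{k+1}}\ge\frac{\lambda^7(k+1)^3}{224}.$$
Summing over $i$ gives
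$$\mathbb P(\mathcal A_k\setminus\mathcal A_{k+1})\le224e\,\lambda^{-7}(k+1)^{-2}.$$

For large $\lambda$, all the events $\mathcal A_k$ therefore hold together with probability at least $1-\eta$. In that case $|t-y_j|>3s_j$ for all $j$, so $p(N(\varepsilon)+1)>k$ whenever $\varepsilon\le3s_k$. The claim follows from $\log(1/s_k)\sim8k\log k$. □

**Theorem 5. *Randomization is necessary:*** *For every deterministic method, there is an objective of the cones case, with one maximum, such that*
$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{L/\log L}\ge\frac np\quad\text{if }n\ge2,\qquad\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}L>0\quad\text{if }n=1.$$

*Proof.* We use a resisting oracle in the sense of Nemirovski and Yudin (1983). The difficulty is to keep all its answers consistent with a single Lipschitz profile.

A *record* is a finite set $S\subset X$ with numbers $v(y)\in(0,1)$. A sample at $y\in S$ receives the answer $-v(y)$. An interior point $x$ of $X$ is *compatible* with the record if the radii $\|y-x\|$, $y\in S$, are positive and distinct, and the broken line through $(0,0)$, the points $(\|y-x\|,v(y))$ and $(1,1)$ has all its slopes in $(0,2)$. The compatible points form an open set.

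*Claim.* Suppose a record answers the first $k_0$ samples, and $O$ is a nonempty open set of compatible points. For every large $T$, the record can be extended to answer the first $T$ samples so that some compatible $x\in O$ is farther than $\varepsilon_T$ from all of them. Here
$$\varepsilon_T=(CT)^{-T/n}\quad(n\ge2),\qquad\varepsilon_T=C^{-T}\quad(n=1),$$
and $C$ depends only on $n$.

*The invariant.* We maintain a compact set $P\subset O$ of positive volume on which the radii have a fixed strict order. Two consecutive radii, counting $0$ and $1$, form a *gap*. Let $G>0$ be its minimum length over $x\in P$, and let $V$ be the increase of $v$ across it. After $k$ samples we require
$$\operatorname{diam}P\le\ell_k/2,\qquad0<V\le\Gamma_k(G):=\mu\max\{G-\ell_k,\ 2^{k-T}G\},\tag{9}$$
where $\mu<2$ and $\ell_{k+1}=\ell_k/4$. To start, take $\mu$ close to $2$, then $\ell_{k_0}$ small, and let $P$ be a small ball. These choices do not depend on $T$.

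Given a new position $y$, choose a compact $P'\subset P$ of positive volume and diameter at most $\ell_{k+1}/2$ with two properties. The radius of $y$ lies strictly inside one fixed gap throughout $P'$, and a fixed one of the two resulting subgaps is always at least as long as the other.

Let $G_1,G_2$ be the minimum lengths of these subgaps on $P'$. Gap lengths are $2$-Lipschitz in $x$, so
$$(G_1-\ell_{k+1})+(G_2-\ell_{k+1})\ge G-\ell_k,\qquad\max\{G_1,G_2\}\ge G/2.$$
Thus $\Gamma_{k+1}(G_1)+\Gamma_{k+1}(G_2)\ge\Gamma_k(G)$. Define $v(y)$ by dividing $V$ in proportion to $\Gamma_{k+1}(G_1)$ and $\Gamma_{k+1}(G_2)$. This preserves (9), and the other gaps preserve it automatically. If $y$ is already recorded, reuse its value and only shrink $P$. At the end $V\le\mu G$ for every gap, so all points of $P$ are compatible.

*The size of $P$ when $n\ge2$.* For large $T$ there are at most $2T$ gaps. Ties between radii have measure zero, and the remaining requirements on $P'$ cost a constant factor in volume. So we can ensure $\operatorname{vol}P'\ge\operatorname{vol}P/(C_0T)$. The final volume is at least a fixed multiple of $(C_0T)^{-T}$. With $C=2C_0$ and $T$ large, $T$ balls of radius $\varepsilon_T$ cannot cover it.

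*The size of $P$ when $n=1$.* Keep $P$ an interval. The points $(y+y')/2$, for $y'\in S\cup\{y\}$, cut it into pieces. Let the longest have length $|P|/q$. Inside that piece the radii are affine and strictly ordered, so we can take $|P'|=|P|/(4q)$. For a repeated position, set $q=1$.

Let $\Psi$ be the number of half-open dyadic intervals of length $2^{\lfloor\log_2|P|\rfloor}$ that meet $S$. The interval $2P-y$ meets at most five intervals of that length. Each of its subintervals of length $4|P|/q$ contains a point of $S\cup\{y\}$. It therefore contains $\lfloor q/4\rfloor$ such points spaced at least $4|P|/q$ apart, and these lie in distinct dyadic intervals at the new scale. Each occupied old interval that misses $2P-y$ contributes at least one more. Hence
$$\Psi'\ge\Psi+\lfloor q/4\rfloor-5.$$
Since $\Psi\le|S|\le2T$, the numbers $q$ have sum $O(T)$. The final length of $P$ is thus at least a fixed multiple of $C_0^{-T}$, for an absolute constant $C_0$. No recorded point lies in $P$, so its midpoint proves the claim.

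*Passing to one objective.* Start from the empty record and apply the claim repeatedly, with horizons $T_1<T_2<\cdots$. After stage $i$, add the next point of a fixed dense sequence in $X$, unless it is already recorded. To do so, perturb the compatible point slightly until the new radius is positive and distinct from the others, and read the new value from the broken line. Then replace $O$ by a ball whose closure lies in $O$ and consists of compatible points farther than $\varepsilon_{T_i}$ from the first $T_i$ samples.

These nested balls have a common point $x^*$. The recorded values form a strictly increasing, $2$-Lipschitz function of $\|y-x^*\|$, and the recorded radii are dense among the possible ones. This function therefore extends to a strictly increasing, $2$-Lipschitz profile $\psi$.

On $f(x)=-\psi(\|x-x^*\|)$, the method receives exactly the recorded answers. So $p(N(\varepsilon_{T_i})+1)>T_i$ for all $i$, and substituting the formulas for $\varepsilon_T$ finishes the proof. □

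**Remark 3.** In dimension one, Theorem 5 shows that the logarithmic rate of VSOO has the best order available to deterministic methods. Randomization improves on every deterministic method in every dimension, although the samples contain no noise.

## 5. Conclusion

We determined the optimal dependence on accuracy for randomized MR-PAO in the cones case, with exact samples and positions and a fixed team. In dimension one it is $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. In higher dimensions the number of steps can grow as slowly as desired, and its expectation is bounded when $\varepsilon$ is given. One method attains these rates for any finite number of maxima and any number of robots. They extend to even maxima and to pinned maxima, respectively.

We have not determined the best dependence on $p$ in Theorem 3, or the tradeoff between measurement precision and the number of steps. We report no simulations or robot experiments.

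## References

Bachoc, F., Cesari, T., Gerchinovitz, S., 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

Bartlett, P. L., Gabillon, V., Valko, M., 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In: Algorithmic Learning Theory. arXiv:1810.00997.

Dorronsoro, J. R., 1985. A characterization of potential spaces. Proceedings of the American Mathematical Society 95 (1), 21–31.

Gelfand, N., Guibas, L. J., 2004. Shape segmentation using local slippage analysis. In: Symposium on Geometry Processing.

Lucas, B. D., Kanade, T., 1981. An iterative image registration technique with an application to stereo vision. In: International Joint Conference on Artificial Intelligence.

Massimino, A. K., Davenport, M. A., 2018. As you like it: Localization via paired comparisons. arXiv:1802.10489.

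Munos, R., 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems 24.

Nemirovski, A. S., Yudin, D. B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Parthasarathy, R., 2012. Rapid, accurate particle tracking by calculation of radial symmetry centers. Nature Methods 9, 724–726.

Sântejudean, T., Ceapă, M., Herzal, R., Pop, E., Varma, V. S., Morărescu, I.-C., Buşoniu, L., n.d. Multirobot path-aware global optimization.

Sântejudean, T., Ungur, Ş., Herzal, R., Morărescu, I.-C., Varma, V. S., Buşoniu, L., 2025. Globally convergent path-aware optimization with mobile robots. Nonlinear Analysis: Hybrid Systems 55, 101546.

Steffensen, J. F., 1933. Remarks on iteration. Skandinavisk Aktuarietidskrift 16, 64–72.

Teytaud, O., Gelly, S., 2006. General lower bounds for evolutionary algorithms. In: Parallel Problem Solving from Nature IX. doi:10.1007/11844297_3.

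Thompson, D. T., 1982. EULDPH: A new technique for making computer-assisted depth estimates from magnetic data. Geophysics 47 (1), 31–37.
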